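# Sharp thresholds for alternating minimization in r-local and k-sparse Gaussian unlabeled sensing of high-rank signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—In unlabeled sensing, a $d\times m$ signal is measured by an $n\times d$ matrix and the rows of the result are shuffled. Abbasi, Tasissa and Aeron proposed an alternating minimization algorithm for this problem and bounded its initialization error. We determine when their algorithm recovers the permutation. We assume Gaussian measurements and noise, a signal-to-noise ratio bounded below, an effective rank much larger than $(n/d)^3\log n$, and enough measurements ($n\ge(2+c)d$ without noise). For $r$-local permutations with $s=n/r$ blocks and $(n/d)^2\log n\ll s\ll d$, we find a sharp threshold. For a noiseless signal with $m$ equal singular values, it is
$$sm/d=2\big(\sqrt{\log r}-\sqrt{\log(n/d)}\big)^2 .$$
Above it, recovery is exact after $o(\log n)$ iterations. Below it, every iterate matches only $o(d)$ rows correctly. For $k$-sparse permutations, the noiseless threshold is $nd/(n-d)$ unshuffled rows. Both results allow the permutation to depend on the data.

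**Index Terms**—unlabeled sensing, alternating minimization, phase transition, planted assignment, r-local, k-sparse

## I. INTRODUCTION

Least squares estimates a signal $X^*\in\mathbb R^{d\times m}$ from a sensing matrix $B\in\mathbb R^{n\times d}$ and measurements $Z\in\mathbb R^{n\times m}$ whose rows are aligned with those of $B$. In unlabeled sensing the alignment is lost. One observes $B$ and
$$Y=P^*Z,\qquad Z=BX^*+W,\tag{1}$$
where $P^*$ is an unknown permutation matrix. Throughout, $X^*\ne0$ is deterministic, $d<n$ and $n\geq5$. The entries of $B$ are $\mathcal N(0,1)$, those of $W$ are $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, and all are independent.

Identifiability is studied in [2], and statistical limits in [3]–[5]. Efficient methods usually assume structure. A permutation is *$k$-sparse* if it moves $k$ rows. It is *$r$-local* if it preserves each of $s=n/r$ prescribed blocks of size $r$ [6], [7].

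For the $k$-sparse model, Slawski, Ben-David and Li [8] analyze a convex method when $k/n$ is small and $d<n/4$. Zhang and Li [9] prove exact recovery by a one-step estimator when $k\le c_0n$ and $n\gg d\log^5n$. At constant signal-to-noise ratio they require stable rank $\gg\log^4n$. In [10] they predict phase transitions by message passing and Gaussian approximation. For $m=1$, there are convergence results for local search [11] and for alternating minimization with order-preserving samples [12].

The closest work is that of Abbasi, Tasissa and Aeron [1], whose algorithm Alt-min handles both models. Their theorems concern its initialization. In the noiseless $r$-local model, Theorem 1 of [1] bounds the relative error by about $\sqrt{1-s/d}$, which tends to one when $s\ll d$. Theorem 3 of [1] gives a one-sided error bound in the $k$-sparse model. Neither shows that Alt-min reaches $P^*$, and [1] leaves the rate of convergence open. We know of no published exact recovery guarantee for this algorithm with fewer blocks than dimensions.

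### A. Contributions

Let $\Sigma=X^{*\top}X^*+\sigma^2I_m$, and define
$$\eta=\frac{\|X^*\|_F^2}{\operatorname{tr}\Sigma},\qquad \rho_\Sigma=\frac{\operatorname{tr}(\Sigma^2)}{\|\Sigma\|^2},\qquad \theta_*=\frac{d}{(n-d)\eta},\qquad \lambda=\frac sd\cdot\frac{\|X^*\|_F^4}{\operatorname{tr}(\Sigma^2)}.\tag{2}$$
Here $\eta$ is the signal's share of the variance and $\rho_\Sigma$ is an effective rank. If $\sigma=0$ and $X^{*\top}X^*=I_m$, then $\eta=1$, $\rho_\Sigma=m$ and $\lambda=sm/d$. Our sharp thresholds assume that, for a fixed $c\in(0,1)$,
$$\eta\ge c,\qquad \theta_*\le1-c,\qquad \rho_\Sigma\gg(n/d)^3\log n.\tag{A}$$

1. **The $r$-local threshold (Theorem 5, the main result).** Assume (A) and $(n/d)^2\log n\ll s\ll d$. Alt-min passes from $o(d)$ correct rows to exact recovery as $\lambda$ crosses
$$\lambda_*=2\big(\sqrt{\log r}-\sqrt{\log(n/d)}\big)^2.\tag{3}$$
2. **The basin of attraction and the rate (Theorems 3 and 4).** Under (A), the fraction of correct rows at the start decides the outcome, however the start was chosen. Above $\theta_*$ the errors contract geometrically. Below $\theta_*$ the whole trajectory changes only $o(d)$ rows. This gives the $k$-sparse threshold $1-k/n=\theta_*$.
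3. **Two-sided initialization estimates (Theorems 1 and 2).** We bound the fraction of correct rows in the first $r$-local assignment from above and below. We also evaluate the $k$-sparse initialization error, for signals of any rank.

When $d\asymp n$, the growth conditions reduce to $\rho_\Sigma\gg\log n$ and $\log n\ll s\ll n$. In general, (A) forces $d\gg n^{3/4}$, and $\lambda=\lambda_*$ is compatible with our hypotheses only if $d\gg n^{5/6}$. For smaller $d$ we prove sufficient conditions only (Remark 2). The thresholds are those of Alt-min and are not information-theoretic limits.

Several ideas come from earlier work. The transition to almost exact recovery in Lemma 1(i) is of a known type for Gaussian planted matching [13]; see [14] for the phase below the transition in a geometric model. Our application needs the polynomial order of the vanishing overlap in that phase. Deleting a row and a column is the cavity idea of [15], and controlling dual variables by expansion is in the spirit of [16]. Uniformity over data-dependent seeds appears in graph matching [17]. Bounding path length through the change in the objective is a standard device [18].

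### B. Applications of unlabeled sensing

In linked regression, two files are merged using a coarse identifier, and records that share an identifier form a block. Theorem 5 says how many blocks Alt-min needs in the Gaussian model. The blocks must be fixed in advance. The mismatches within them may depend on the records, as happens when similar records are confused. Further applications are described in [1], [7].

### C. Notation and definitions

$\|\cdot\|$ is the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. The Hamming distance is $d_H(P,P')=n-\langle P,P'\rangle$. We write $a\ll b$ for $a/b\to0$, and "whp" for "with probability tending to one". Constants $C$ may change from line to line and depend at most on $c$.

Let $H=BB^\dagger$. Let $X^\circ=B^\dagger Z$ be the least squares estimate from unshuffled data, so that $X^\circ=X^*$ if $\sigma=0$. Put
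$$\alpha=\frac dn,\qquad \beta=\frac{\|HZ\|_F^2}{\|Z\|_F^2}-\alpha,\qquad \rho=\frac{\|Z\|_F^2}{\|Z\|^2}\le n.\tag{4}$$
The standard tools (T1)–(T5) are stated in the Appendix.

## II. ALGORITHM

Let $\mathcal P$ be a known set of permutation matrices containing $P^*$. It consists of the $r$-local permutations in the $r$-local model, and of all permutations in the $k$-sparse model. Starting from $P^{(0)}\in\mathcal P$, Alt-min [1] minimizes $\|Y-PBX\|_F^2$ in each variable in turn:
$$X^{(t+1)}=B^\dagger P^{(t)\top}Y,\qquad P^{(t+1)}\in\operatorname*{argmax}_{P\in\mathcal P}\ \langle P^\top Y,BX^{(t+1)}\rangle.\tag{5}$$
We study the full sequence, without early stopping and with ties broken arbitrarily. Write
$$k_t=d_H(P^{(t)},P^*),\qquad \theta_t=1-k_t/n .$$

### A. Initialization for the r-local model

Form $\tilde B,\tilde Y,\tilde Z$ by summing the rows of each block and dividing by $\sqrt r$. Then $\tilde Y=\tilde Z$. The collapsed initialization of [1] is $X^{(0)}=\tilde B^\dagger\tilde Y$, and $P^{(0)}$ maximizes $\langle P^\top Y,BX^{(0)}\rangle$ over $\mathcal P$.

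### B. Initialization for the k-sparse model

Here $P^{(0)}=I$. Thus $\theta_0=1-k/n$ and $X^{(1)}=B^\dagger Y$.

## III. INITIALIZATION ANALYSIS

### A. r-local model

Within a block, $P^{(0)}$ solves an assignment problem with a planted diagonal. We first analyze that problem. Let $\operatorname{Val}(S)$ be the largest total weight of an assignment in a square matrix $S$.

**Lemma 1.** *Let $r\to\infty$ and $\ell=\sqrt{2\log r}$. Let $a_1,\dots,a_r,g_1,\dots,g_r$ be independent standard Gaussian vectors, and set*
$$S_{ji}=a_j^\top Ta_i+a_j^\top Lg_i .$$
*Here $T,L$ are deterministic square matrices with $\|T\|_F^2+\|L\|_F^2=1$ and $\mu=\operatorname{tr}T>0$. Suppose that $\mu/\ell\to w\in[0,\infty]$ and that, for some $\zeta\to0$,*
$$\|L\|^2\le\frac{\zeta^2}{\log r},\qquad \|T\|_F^2\le\frac{\zeta^2\mu^2}{\log r},\qquad \|T\|\le\frac{\zeta\mu}{\log r}.\tag{6}$$
*Let $f$ be the number of diagonal entries in the optimal assignment (the smallest such number in case of ties), and let $\bar\theta=\mathbb Ef/r$.*

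*(i) If $w>1$, then $\bar\theta\to1$.*

*(ii) If $w\le1$, then $\bar\theta\ge r^{-(1-w)^2-o(1)}$.*

*(iii) If $w<w'<1$ with $w'$ fixed, then $\bar\theta\le r^{-(1-w')^2}+O(\zeta)$ for large $r$.*

*Proof of Lemma 1.* Put $v_j=L^\top a_j$ and $N_{ji}=\langle v_j,g_i\rangle=\langle a_j,Lg_i\rangle$. By (T1) and (6), with probability at least $1-r^{-2}$, all $i,j$ satisfy
$$|S_{ji}-N_{ji}-\mu\mathbf 1_{i=j}|\le C\zeta\mu,\qquad \big|\langle v_i,v_j\rangle-\|L\|_F^2\mathbf 1_{i=j}\big|\le C\zeta.\tag{7}$$
Call this event $\mathcal A$. It depends only on the $a_j$. Let $\mathcal B$ be the event that $Lg_1,\dots,Lg_{r-1}$ satisfy the second bound in (7) in place of the $v_j$. It also has probability at least $1-r^{-2}$.

Given the $a_j$, the columns of $N$ are i.i.d. If $w<\infty$, then $\|L\|_F^2=1-O(\zeta^2)$. In that case the $v_j$ are distinct on $\mathcal A$, so the optimal assignments below are almost surely unique.

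*Part (i).* Condition on the $a_j$ in $\mathcal A$, and fix $\delta>0$ with $1+3\delta<w$. For $j\ne i$ and large $r$,
$$S_{ii}-S_{ji}\ge\delta\ell-|N_{ii}|-\big(\max_lN_{li}-(1+\delta)\ell\big)_+ .$$
The last two terms have expectation $O(1)$. Sum over the off-diagonal entries $(j,i)$ of an optimal assignment. The left sides sum to at most zero, since the diagonal is a competing assignment. Hence $\delta\ell\,\mathbb E(r-f)=O(r)$.

*Part (ii).* By symmetry, it suffices to bound from below the probability that every optimal assignment uses $(r,r)$. Fix $\delta\in(0,1/8]$. Let $r'=r-1$, and let $S'$ be the leading $r'\times r'$ submatrix of $S$. Choose optimal dual variables $p_j,q_i$ as in (T5), as measurable functions of $S'$.

Write $p_{(u)},q_{(u)}$ for their $u$-th smallest values, and $p_*,q_*$ for the values at $u=\lceil r'/3\rceil$. We claim that whp
$$p_*+q_*\le(1+\delta)\ell,\tag{8}$$
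$$\min\{p_{(u)}+q_*,\ q_{(u)}+p_*\}\ge\sqrt{2\log u}-\delta\ell\qquad(1\le u\le r').\tag{9}$$

For (8), at least $2r'/3$ rows have $p_j\ge p_*$, and at least $2r'/3$ columns have $q_i\ge q_*$. So at least $r'/3$ entries of the optimal assignment of $S'$ are at least $p_*+q_*$. By (7) and $w\le1$, a given column contains an entry above $(1+\delta)\ell$ with probability $o(1)$. Markov's inequality now gives (8).

For (9), condition on the $a_j$ in $\mathcal A$. Call column $i$ *bad* for a nonempty set $\mathcal J$ of rows if
$$\max_{j\in\mathcal J}N_{ji}<\sqrt{2\log|\mathcal J|}-\delta\ell/2 .$$
By (7) and (T3), this has probability at most some $b_r\to0$, uniformly in $\mathcal J$. The columns are independent. Therefore the probability that some $\mathcal J$ has at least $r'/3$ bad columns is at most $4^rb_r^{r'/3}\to0$.

Take for $\mathcal J$ the $u$ rows with the smallest $p_j$. At least $r'/3$ columns have $q_i\le q_*$, so one of them is not bad. For this $i$ and some $j\in\mathcal J$,
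$$p_{(u)}+q_*\ge S_{ji}\ge N_{ji}-o(\ell)\ge\sqrt{2\log u}-\delta\ell .$$
For the other half of (9), condition instead on the $g_i$ in $\mathcal B$. The rows of $N$ are then independent, and the same count applies to bad rows. Intersecting with $\mathcal A$ transfers the resulting bound from $N$ to $S$.

We next use the following fact. If $y_1,\dots,y_{r'}$ are centered Gaussian variables with variances at most $1+o(1)$, then for large $r$
$$\Pr\big[\exists u:\ y_u>\sqrt{2\log u}+\delta\ell\big]\le r^{-\delta^2/4}\sum_{u\le r}u^{-1}=o(1).\tag{10}$$
Define
$$p_r=\max_{i<r}(S_{ri}-q_i),\qquad q_r=\max_{j<r}(S_{jr}-p_j).$$
An assignment avoiding $(r,r)$ has weight at most $\operatorname{Val}(S')+p_r+q_r$. Hence $(r,r)$ is used whenever $S_{rr}>p_r+q_r$.

The vector $a_r$ is independent of all vectors with index below $r$. On $\mathcal B$, apply (10) to the $N_{ri}$, ordered by increasing $q_i$. With (7) and (9), this gives $p_r\le p_*+3\delta\ell$ whp.

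None of the events so far involves $g_r$. Condition on all the other vectors, with these events holding. Write $g_r=y\,v_r/\|v_r\|+g_\perp$, where $y\sim\mathcal N(0,1)$ is independent of $g_\perp$. By (7),
$$N_{jr}=\langle v_j,g_\perp\rangle+O(\zeta|y|)\qquad(j<r).$$
Apply (10) to the $\langle v_j,g_\perp\rangle$, ordered by increasing $p_j$. With probability $1-o(1)$ over $g_\perp$, we get $q_r\le q_*+3\delta\ell$ for all $|y|\le3\ell$.

For such $y$, (8) gives $p_r+q_r\le(1+7\delta)\ell$, while $S_{rr}=w\ell+y+o(\ell)$. Consequently
$$\bar\theta\ge(1-o(1))\Pr\big[(1-w+8\delta)\ell\le y\le3\ell\big]=r^{-(1-w+8\delta)^2-o(1)} .$$
Since $\delta$ is arbitrary, (ii) follows.

*Part (iii).* Condition on the $a_j$ in $\mathcal A$. Fix $w''\in(w,w')$ and put $h=w''\ell$. We plant a stronger diagonal in $N$, one column at a time. Let $N^{(i)}$ be obtained from $N$ by replacing $g_l$ with $g_l+hv_l/\|v_l\|$ for every $l\le i$.

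By (7), step $i$ adds $h\mathbf 1_{j=i}+O(\zeta\ell)$ to entry $(j,i)$. If $\pi_i$ is the probability that the optimum of $N^{(i)}$ uses $(i,i)$, then
$$\mathbb E\big[\operatorname{Val}(N^{(i)})-\operatorname{Val}(N^{(i-1)})\big]\le h\pi_i+O(\zeta\ell).\tag{11}$$

Columns $i,\dots,r$ of $N^{(i-1)}$ are exchangeable, and at most one of them is assigned to row $i$. So the optimum of $N^{(i-1)}$ uses $(i,i)$ with probability at most $1/(r-i+1)$.

The shifted law of $g_i$ has density $e^{hy-h^2/2}$ relative to the unshifted law, where $y$ is the coordinate along $v_i/\|v_i\|$. Splitting according to whether $y>\ell$ gives
$$\pi_i\le e^{-(\ell-h)^2/2}+\frac{e^{h\ell-h^2/2}}{r-i+1}=r^{-(1-w'')^2}\Big(1+\frac r{r-i+1}\Big).\tag{12}$$

Entrywise, $S=N+\mu I+O(\zeta\ell)$ and $N^{(r)}=S+(h-\mu)I+O(\zeta\ell)$. Evaluate $N^{(r)}$ at the optimum of $S$ and use $\mu>0$. This yields
$$\operatorname{Val}(N^{(r)})\ge\operatorname{Val}(S)+(h-\mu)f-O(\zeta\ell r)\ge\operatorname{Val}(N)+(h-\mu)f-O(\zeta\ell r).$$
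Summing (11) with the help of (12), we obtain
$$(h-\mu)\,\mathbb Ef\le\ell\,r^{1-(1-w'')^2}(2+\log r)+O(\zeta\ell r).$$
Divide by $r(h-\mu)\sim r(w''-w)\ell$ and add $\Pr[\mathcal A^c]\le r^{-2}$. Since $(1-w'')^2>(1-w')^2$, this proves (iii). ∎

**Theorem 1.** *Consider the $r$-local model with $\eta\ge c$, $s\ll d$ and $\kappa:=\min(s,\rho_\Sigma)\gg\log n$. Suppose that $\lambda/(2\log r)\to w^2$, where $w\in[0,\infty]$. The following hold simultaneously for all $r$-local $P^*$.*

*(i) If $w>1$, then $\theta_0\to1$ in probability.*

*(ii) If $w\le1$ and $s\ge r^{(1-w)^2+\delta}$ for a fixed $\delta>0$, then $\theta_0\ge r^{-(1-w)^2-\delta}$ whp.*

*(iii) If $w<w'<1$ with $w'$ fixed, then $\theta_0=O_{\Pr}\big(r^{-(1-w')^2}+\sqrt{\log n/\kappa}\big)$.*

*Proof of Theorem 1.* Note that $r\ge d/s\to\infty$. The matrix $R=P^{(0)\top}P^*$ maximizes $\langle RZ,BX^{(0)}\rangle$ over $r$-local permutations. This problem does not involve $P^*$. In each block its scores are $b_j^\top X^{(0)}z_i$, where $b_j^\top$ and $z_i^\top$ are rows of $B$ and $Z$.

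Translating all $b_j$, or all $z_i$, in a block leaves the maximizers unchanged. The centered rows are independent of $(\tilde B,\tilde Z)$. We may therefore replace the block means by independent copies. The pairs $(b_i,z_i)$ in the scores then become i.i.d. with their original law, and independent of $(\tilde B,\tilde Z)$.

Condition on $(\tilde B,\tilde Z)$ and define
$$V=\tilde B^\top(\tilde B\tilde B^\top)^{-1/2},\qquad M=(\tilde B\tilde B^\top)^{-1/2}\tilde Z,\qquad \nu=\|M\Sigma^{1/2}\|_F .$$
Then $V^\top V=I_s$ and $X^{(0)}=VM$. The vector $a_i=V^\top b_i$ is standard Gaussian and independent of $z_i-X^{*\top}Va_i$. So the scores divided by $\nu$ have the law in Lemma 1, with
$$T=MX^{*\top}V/\nu,\qquad TT^\top+LL^\top=M\Sigma M^\top/\nu^2 .$$

It remains to verify (6). Put $\tau=s\|X^*\|_F^2/d$. By (T2), $\|\tilde B\tilde B^\top/d-I\|=o(1)$ whp. The rows of $\tilde Z$, $\tilde Z\Sigma^{1/2}$ and $\tilde BX^*$ have covariances $\Sigma$, $\Sigma^2$ and $X^{*\top}X^*\preceq\Sigma$. Apply (T2) to them, using $\eta\ge c$ and $\operatorname{tr}\Sigma/\|\Sigma\|\ge\rho_\Sigma$. We get, whp,
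$$\nu^2=(1+o(1))\frac{s\operatorname{tr}(\Sigma^2)}d,\qquad \|M\Sigma^{1/2}\|^2\le\frac{C\nu^2}\kappa,$$
$$\|M\|_F^2\le C\tau,\qquad \|M\|^2+\|X^{*\top}V\|^2\le\frac{C\tau}\kappa .$$
The variable $\langle\tilde Z,\tilde BX^*\rangle$ has mean $s\|X^*\|_F^2$ and variance at most $Cs\|X^*\|_F^4$. Hence, whp,
$$\nu\mu=\big\langle(\tilde B\tilde B^\top)^{-1}\tilde Z,\tilde BX^*\big\rangle=\frac{\langle\tilde Z,\tilde BX^*\rangle+o(1)\|\tilde Z\|_F\|\tilde BX^*\|_F}d=(1+o(1))\tau .$$
It follows that $\mu^2=(1+o(1))\lambda$, $\|L\|^2\le C/\kappa$, $\|T\|_F^2\le C\mu^2/\kappa$ and $\|T\|\le C\mu/\kappa$. Thus (6) holds with $\zeta=C\sqrt{\log n/\kappa}$.

Lemma 1 applies along every sequence of conditioning values that satisfy these estimates. The blocks are conditionally independent, so $\theta_0$ is an average of $s$ i.i.d. variables in $[0,1]$ with mean $\bar\theta$. (Ties have probability zero when $w<\infty$, and can only increase $\theta_0$ otherwise.) Markov's inequality gives (i) and (iii). Chebyshev's inequality gives $\Pr[\theta_0<\bar\theta/2]\le4/(s\bar\theta)$, which proves (ii). ∎

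### B. k-sparse model

The law of $(B,Z)$ is invariant under rotations from the left. We may thus write $(B,Z)=(OB_0,OZ_0)$, where $O$ is uniform on $SO(n)$ and independent of $(B_0,Z_0)$. The quantities in (4) do not depend on $O$.

In the proofs of this subsection and of Section IV, we condition on $(B_0,Z_0)$. We also rescale so that $\|Z\|_F^2=n$ and $\|Z\|^2=n/\rho$. For $n\times n$ matrices, define the symmetric bilinear forms
$$G(A,A')=\langle HAZ,HA'Z\rangle,\qquad \bar G(A,A')=\alpha\langle A,A'\rangle+\frac\beta n\operatorname{tr}A\,\operatorname{tr}A'.\tag{13}$$
Both $\alpha$ and $\alpha+\beta$ lie in $[0,1]$, and $(\operatorname{tr}A)^2\le n\|A\|_F^2$. Hence $0\le\bar G(A,A)\le\|A\|_F^2$.

**Lemma 2.** *Let $A$ be fixed with $\|A\|\le2$. Then*
$$|\mathbb EG(A,A)-\bar G(A,A)|\le C|\beta|\,\|A\|_F^2/n.\tag{14}$$
*For $x\ge1$, with probability at least $1-e^{-x}$,*
$$\big|\sqrt{G(A,A)}-\sqrt{\mathbb EG(A,A)}\big|\le C\sqrt{x/\rho}.\tag{15}$$

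*Proof of Lemma 2.* Let $K=ZZ^\top$. For $n\ge5$, rotation invariance and the symmetry of $H$ give
$$\mathbb E[H_{ab}K_{ij}]=c_1\mathbf 1_{a=b,\,i=j}+c_2(\mathbf 1_{a=i,\,b=j}+\mathbf 1_{a=j,\,b=i}).$$
The identities $\operatorname{tr}H\operatorname{tr}K=dn$ and $\operatorname{tr}(HK)=n(\alpha+\beta)$ become $nc_1+2c_2=d$ and $c_1+(n+1)c_2=\alpha+\beta$. Therefore
$$c_2=\frac{n\beta}{n^2+n-2},\qquad c_1=\alpha-\frac{2c_2}n .$$
Moreover,
$$\mathbb EG(A,A)=\mathbb E\operatorname{tr}(A^\top HAK)=c_1\|A\|_F^2+c_2\big((\operatorname{tr}A)^2+\operatorname{tr}(A^2)\big).$$
This implies (14), because $|c_2-\beta/n|\le C|\beta|/n^2$ and $|\operatorname{tr}(A^2)|\le\|A\|_F^2$.

With $H_0=B_0B_0^\dagger$, we have $\sqrt{G(A,A)}=\|H_0O^\top AOZ_0\|_F$. This is a $4\|Z\|$-Lipschitz function of $O$, so (T4) gives (15). ∎

**Theorem 2.** *Let $P^*$ be a fixed $k$-sparse permutation and $x\ge1$. With probability at least $1-e^{-x}$,*
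$$\left|\frac{\sqrt n\,\|B(X^{(1)}-X^\circ)\|_F}{\|Y\|_F}-\sqrt{2\alpha k+\frac{\beta k^2}n}\right|\le C\sqrt{\frac x\rho}.\tag{16}$$

*Proof of Theorem 2.* Take $A=I-P^*$. Then $B(X^\circ-X^{(1)})=HAZ$ and $\bar G(A,A)=2\alpha k+\beta k^2/n$. The latter is at least $|\beta|k^2/n$, since $\beta\ge-\alpha$. By (14), the square roots of $\mathbb EG(A,A)$ and $\bar G(A,A)$ thus differ by at most $C/\sqrt n\le C/\sqrt\rho$. Now apply (15). ∎

Without noise, $X^\circ=X^*$ and $\beta=1-d/n$. Theorem 3 of [1] bounds the error from above in terms of a random residual, whereas (16) evaluates it on both sides.

## IV. CONVERGENCE ANALYSIS

The iterates depend on the data, so we need estimates that hold for all permutations at once. Set $\varepsilon=C_0\sqrt{\log n/\rho}$, where $C_0$ is a sufficiently large absolute constant.

**Lemma 3.** *With probability at least $1-1/n$, the following holds. If $A$ is a permutation matrix or a difference of two, and has $j$ nonzero rows, then*
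$$\big|\sqrt{G(A,A)}-\sqrt{\bar G(A,A)}\big|\le\varepsilon\sqrt j.\tag{17}$$
*If $A$ is such a difference and $\varepsilon\le1$, then also*
$$|G(A,A)-\bar G(A,A)|\le4\varepsilon j,\qquad |G(A,I)-\bar G(A,I)|\le\varepsilon j.\tag{18}$$

*Proof of Lemma 3.* There are at most $n^{3j}$ differences with $j$ nonzero rows, and at most $n^n$ permutations. All have $\|A\|\le2$ and $\|A\|_F^2\le2j$. Apply Lemma 2 with $x=6j\log n$ and take a union bound. The bias (14) contributes at most $C\sqrt{j/n}$, which proves (17). The first bound in (18) follows from (17) and $\bar G(A,A)\le2j$.

For the second bound, let $E$ be the coordinate projection onto the nonzero rows of $A$, and put $\varphi_\pm=\|AZ\pm EHZ\|_F$. Then $G(A,I)=(\varphi_+^2-\varphi_-^2)/4$. Each $\varphi_\pm$ is $3\|Z\|$-Lipschitz in $O$, and $\mathbb E\varphi_\pm^2\le6j$.

By (T4) with the same $x$, each $\varphi_\pm$ is within $\varepsilon\sqrt j/4$ of its root mean square, provided $C_0$ is large. Hence $|\varphi_\pm^2-\mathbb E\varphi_\pm^2|\le2\varepsilon j$. Finally, $\mathbb E[HZZ^\top]=(\alpha+\beta)I$, so $\mathbb EG(A,I)=\bar G(A,I)$. The total failure probability is at most $3\sum_{j\ge2}n^{-3j}+n^{-5n}\le1/n$. ∎

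**Theorem 3.** *On the event of Lemma 3, if $\beta>0$, the following holds for every $\mathcal P$ and all $P^*,P^{(0)}\in\mathcal P$. Put $\Delta=\beta\theta_0-\alpha$.*

*(a) If $\Delta\ge20\varepsilon$, then $k_{t+1}\le(6\varepsilon/\Delta)\,k_t$ for all $t\geq0$.*

*(b) If $\Delta<0$ and $\Delta^2\ge40\varepsilon\sqrt\alpha$, then*
$$\sum_{t\ge0}d_H(P^{(t+1)},P^{(t)})\le\frac{20\,\varepsilon\sqrt\alpha}{|\Delta|}\,n.\tag{19}$$

*Proof of Theorem 3.* Put $R_t=P^{(t)\top}P^*$, so that $\operatorname{tr}R_t=n\theta_t$. By (5), $R_{t+1}$ maximizes $G(\cdot,R_t)$ over a set containing both $I$ and $R_t$.

*Part (a).* Here $\varepsilon\le1/20$. Let $A=I-R_{t+1}$ and $A'=I-R_t$. Optimality gives $G(A,R_t)\le0$. By polarization,
$$G(A,R_t)=G(A,I)-\tfrac12\big[G(A,A)+G(A',A')-G(A-A',A-A')\big],$$
and the same identity holds for $\bar G$. The matrices $A$, $A'$ and $A-A'$ are differences of permutations. They have $k_{t+1}$, $k_t$ and at most $k_t+k_{t+1}$ nonzero rows. So (18) gives
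$$G(A,R_t)\ge\bar G(A,R_t)-5\varepsilon k_{t+1}-4\varepsilon k_t .$$
Each nonzero row of $A$ contributes at least $-1$ to $\langle A,R_t\rangle$, and $\operatorname{tr}A=k_{t+1}$. Hence $\bar G(A,R_t)\ge(\beta\theta_t-\alpha)k_{t+1}$, and
$$(\beta\theta_t-\alpha-5\varepsilon)\,k_{t+1}\le4\varepsilon k_t .$$
If $\theta_t\ge\theta_0$, this gives the stated contraction and therefore $\theta_{t+1}\ge\theta_t$. Induction proves (a).

*Part (b).* Since $|\Delta|\le\alpha\le\sqrt\alpha$, the hypothesis gives $\varepsilon\le|\Delta|/40\le\sqrt\alpha$. Let $D_u=R_{u+1}-R_u$ have $j_u$ nonzero rows, and let $J_t=\sum_{u<t}j_u$. Then $j_u=d_H(P^{(u+1)},P^{(u)})$ and $n|\theta_{u+1}-\theta_u|\le j_u$.

Write $\Phi_u=G(R_u,R_u)$. Optimality gives $G(D_u,R_u)\ge0$. Therefore, by (18),
$$\Phi_{u+1}-\Phi_u\ge G(D_u,D_u)\ge(2\alpha-4\varepsilon)j_u+\beta n(\theta_{u+1}-\theta_u)^2.\tag{20}$$

For an upper bound on the increase, (17) gives
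$$|\Phi_t-n(\alpha+\beta\theta_t^2)|\le2\varepsilon n\sqrt{\alpha+\beta\theta_t^2}+\varepsilon^2n\le5\varepsilon n\sqrt\alpha+2\varepsilon J_t .$$
The last step uses $\beta\theta_0^2\le\alpha$, $\beta\le1$ and $\theta_t\le\theta_0+J_t/n$. Applying this at times $0$ and $t$, we find
$$\Phi_t-\Phi_0\le\sum_{u<t}\big[2\beta\theta_uj_u+\beta n(\theta_{u+1}-\theta_u)^2\big]+10\varepsilon n\sqrt\alpha+2\varepsilon J_t.\tag{21}$$

Sum (20) and compare with (21). The squared increments cancel, so no prior bound on the size of a step is needed. What remains is
$$\sum_{u<t}(2\alpha-2\beta\theta_u-6\varepsilon)\,j_u\le10\varepsilon n\sqrt\alpha.\tag{22}$$

Suppose that $\alpha-\beta\theta_u\ge|\Delta|/2$ for all $u<t$, as is true for $t=1$. Every coefficient in (22) is then at least $|\Delta|/2$. Thus
$$J_t\le20\varepsilon n\sqrt\alpha/|\Delta|\le n|\Delta|/2 .$$
It follows that $\alpha-\beta\theta_t\ge|\Delta|-J_t/n\ge|\Delta|/2$. By induction the bound on $J_t$ holds for every $t$, which is (19). ∎

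The two terms of $\Delta$ have a simple meaning. Least squares attracts each row to its true position with strength $\beta\theta_t$. It also fits that row in its current position, with strength equal to the average leverage $\alpha=d/n$.

## V. RESULTS

**Lemma 4.** *If $\eta\ge c$ and $\theta_*\le1$, then whp $\beta\ge c/3$, $\alpha/\beta=(1+o(1))\theta_*$ and $\rho\ge\rho_\Sigma/C$.*

*Proof of Lemma 4.* The hypothesis gives $\alpha\le1/2$. We have $1-\alpha-\beta=\|(I-H)W\|_F^2/\|Z\|_F^2$. The numerator has law $\sigma^2\chi^2_{(n-d)m}$, and the denominator is $(1+o(1))n\operatorname{tr}\Sigma$ whp. Hence $\beta=(1-\alpha)\eta+o(1)$, which gives the first two claims. Since $\operatorname{tr}\Sigma\le\|X^*\|_F^2/c\le d\|\Sigma\|/c$, (T2) gives $\|Z\|^2\le Cn\|\Sigma\|$ whp. Thus $\rho\ge\operatorname{tr}\Sigma/(C\|\Sigma\|)\ge\rho_\Sigma/C$. ∎

Define $t_*=6\log n/\log(\rho_\Sigma/\log n)$. Under (A), $t_*=o(\log n)$. If $\rho_\Sigma$ is at least a fixed positive power of $n$, then $t_*$ is bounded.

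**Theorem 4.** *Assume (A). Whp, the following holds for every $\mathcal P$ and all $P^*,P^{(0)}\in\mathcal P$.*

*(a) If $\theta_0\ge(1+c)\theta_*$, then $P^{(t)}=P^*$ and $X^{(t+1)}=X^\circ$ for all $t>t_*$.*

*(b) If $\theta_0\le(1-c)\theta_*$, then $\sum_{t\geq0}d_H(P^{(t+1)},P^{(t)})=o(d)$, and no iterate equals $P^*$.*

*In particular, the threshold in the $k$-sparse model is $n-k=nd/((n-d)\eta)$.*

*Proof of Theorem 4.* By Lemma 4 and (A), whp $\varepsilon\le C\sqrt{\log n/\rho_\Sigma}=o(\alpha^{3/2})$ and $\Delta/\alpha=(1+o(1))\theta_0/\theta_*-1$.

In case (a), $\Delta\ge c\alpha/2$. Since $\alpha\gg(\log n/\rho_\Sigma)^{1/3}$, we have $6\varepsilon/\Delta\le(\log n/\rho_\Sigma)^{1/6}$ for large $n$. Theorem 3(a) then gives $k_t<1$ for $t>t_*$.

In case (b), $\Delta\le-c\alpha/2$. Theorem 3(b) applies and bounds the sum by $Cn\varepsilon/\sqrt\alpha=o(d)$. As $k_0\ge cn$, the iterates never reach $P^*$. ∎

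**Theorem 5.** *Consider the $r$-local model with the collapsed initialization. Assume (A) and $(n/d)^2\log n\ll s\ll d$. Let $\lambda,\lambda_*$ be as in (2) and (3). Whp, the following holds simultaneously for all $r$-local $P^*$.*

*(a) If $\lambda\ge(1+c)\lambda_*$, then $P^{(t)}=P^*$ and $X^{(t+1)}=X^\circ$ for all $t>t_*$.*

*(b) If $\lambda\le(1-c)\lambda_*$, then, uniformly in $t\ge0$,*
$$n-k_t=o(d),\qquad \|B(X^{(t+1)}-X^\circ)\|_F\ge(1-o(1))\|BX^\circ\|_F .$$

*Proof of Theorem 5.* By passing to subsequences, we may assume that
$$\sqrt{\frac{\lambda}{2\log r}}\to w\in[0,\infty],\qquad \sqrt{\frac{\log(n/d)}{\log r}}\to\gamma\in[0,1].$$
Then $\lambda_*/(2\log r)\to(1-\gamma)^2$ and $\theta_*\asymp d/n=r^{-\gamma^2+o(1)}$. Since $(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)\ge\rho_\Sigma$, condition (A) gives
$$\lambda\ge c^2\,\frac sd\,\rho_\Sigma\gg\frac{(n/d)^4\log n}r .$$
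Thus $w<\infty$ implies $r\gg(n/d)^4$, and hence $\gamma\le1/2$.

*Part (a).* If $w>1$, Theorem 1(i) gives $\theta_0\to1$, while $(1+c)\theta_*\le1-c^2$.

If $w\le1$, then $w\ge\sqrt{1+c}\,(1-\gamma)>1-\gamma$. Choose $\delta>0$ with $(1-w)^2+\delta<\gamma^2$. We have $s\ge(n/d)^2\ge r^{(1-w)^2+\delta}$ for large $n$. Theorem 1(ii) gives $\theta_0\ge r^{-(1-w)^2-\delta}\gg\theta_*$ whp.

In both cases Theorem 4(a) applies. The dependence of $P^{(0)}$ on the data is allowed, because that theorem covers all starting points at once.

*Part (b).* Now $w\le\sqrt{1-c}\,(1-\gamma)$. So $\gamma\le1/2$ and $w<1-\gamma$. Choose $w'\in(w,1-\gamma)$. Then $r^{-(1-w')^2}=o(d/n)$. The hypotheses on $s$ and $\rho_\Sigma$ also give $\sqrt{\log n/\kappa}=o(d/n)$.

By Theorem 1(iii), $n\theta_0=o(d)$ whp. By Theorem 4(b), only $o(d)$ rows ever change. Hence $n-k_t=o(d)$ for all $t$.

Finally, normalize so that $\|Z\|_F^2=n$ and apply (17) to $I-R_t$:
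$$\|B(X^{(t+1)}-X^\circ)\|_F\ge\sqrt{2\alpha k_t+\beta k_t^2/n}-\varepsilon\sqrt n .$$
Here $k_t=n-o(d)$, $\beta\ge c/3$ and $\varepsilon\to0$. The right side is therefore at least $(1-o(1))\sqrt{n(\alpha+\beta)}=(1-o(1))\|BX^\circ\|_F$. ∎

**Remark 1 (the iterations lower the threshold).** Take $\sigma=0$, $X^{*\top}X^*=I_m$, $d\approx n^{0.9}$, $m\approx n^{0.5}$ and $s\approx b\,n^{0.4}\log n$ with $b$ fixed. By Theorem 1, the first assignment matches a vanishing fraction of the rows for every $b<1.2$. By Theorem 5, Alt-min nevertheless recovers $P^*$ in a bounded number of iterations once
$$b>2(\sqrt{0.6}-\sqrt{0.1})^2\approx0.42,$$
and it fails for smaller $b$. The initialization bound $\sqrt{1-s/d}$ of [1] tends to one on both sides of this threshold.

**Remark 2 (sufficient conditions for smaller $d$).** Keep $\eta\ge c$ and $\theta_*\le1-c$, but assume only $\rho_\Sigma\gg\log n$. Then $\varepsilon\to0$. Lemma 4 and Theorem 3(a) give exact recovery whp from every start with $\theta_0\ge\theta_*+\delta$, for any fixed $\delta>0$. This has two consequences.

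- In the $r$-local model, $\lambda\ge(2+\delta)\log r$ and $\log n\ll s\ll d$ suffice, by Theorem 1(i).
- In the $k$-sparse model, $k\le(1-\theta_*-\delta)n$ suffices.

For Gaussian designs at constant signal-to-noise ratio, the second statement removes the logarithmic factors from the sample size in [9] and allows data-dependent permutations. The results of [9] also cover sub-Gaussian designs, and lower ranks at higher signal-to-noise ratio, which ours do not.

## VI. CONCLUSION

Under (A), Alt-min succeeds or stalls according to whether its fraction of correct rows starts above or below $\theta_*$. Combined with the overlap estimates for the first assignment, this locates the $r$-local threshold when $(n/d)^2\log n\ll s\ll d$. We have not determined the thresholds for effective rank $O((n/d)^3\log n)$, which includes the single-view problem, or for non-Gaussian designs. We do not claim that the powers of $n/d$ in our hypotheses are optimal.

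## VII. APPENDIX

**(T1) Hanson–Wright inequality [19].** For a standard Gaussian vector $a$, a fixed square matrix $A$ and $x>0$,
$$\Pr\big[|a^\top Aa-\operatorname{tr}A|>C(\|A\|_F\sqrt x+\|A\|x)\big]\le2e^{-x}.$$
Stacking $a$ with an independent copy $a'$ gives the same bound for $|a^\top Aa'|$.

**(T2) Gaussian matrices [20, Chapters 5, 7 and 8].** Let $\Gamma$ have $q$ independent $\mathcal N(0,\Lambda)$ rows. Then $\|\Gamma\|_F^2$ has mean $q\operatorname{tr}\Lambda$ and variance $2q\operatorname{tr}(\Lambda^2)$. With probability at least $1-2e^{-q/2}$,
$$\|\Gamma\|^2\le C(q\|\Lambda\|+\operatorname{tr}\Lambda).$$
If $\Lambda=I_d$ and $q\le d$, then with the same probability all $q$ singular values lie within $C\sqrt q$ of $\sqrt d$.

**(T3) Gaussian maxima [20, Chapters 5 and 7].** Let $(y_1,\dots,y_u)$ be a centered Gaussian vector with variances at most $2$. Suppose that $\mathbb E(y_i-y_j)^2\ge2b^2$ for $i\ne j$, where $b\geq0$. The Sudakov–Fernique inequality and Gaussian concentration give
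$$\Pr\big[\max_iy_i<b(\sqrt{2\log u}-C)-x\big]\le2e^{-x^2/C}\qquad(x>0).$$

**(T4) Concentration on $SO(n)$ [21, Theorem 5.17].** Let $O$ be uniform on $SO(n)$, and let $\varphi\ge0$ be $b$-Lipschitz in the Frobenius norm. Then $\Pr[|\varphi(O)-\mathbb E\varphi|>y]\le2e^{-ny^2/(Cb^2)}$. In particular $\operatorname{Var}\varphi\le Cb^2/n$, so for $x\ge1$,
$$\Pr\big[|\varphi(O)-(\mathbb E\varphi^2)^{1/2}|>Cb\sqrt{x/n}\big]\le e^{-x}.$$

**(T5) Assignment duality [22].** For every real square matrix $S$ there are numbers $p_j,q_i$ with $p_j+q_i\ge S_{ji}$ for all $i,j$ and $\sum_jp_j+\sum_iq_i=\operatorname{Val}(S)$. Equality $p_j+q_i=S_{ji}$ holds on every entry of an optimal assignment.

## REFERENCES

[1] A. A. Abbasi, A. Tasissa, and S. Aeron. A simple algorithm for r-local and k-sparse unlabeled sensing. Preprint.

[2] J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Trans. Inf. Theory*, 64(5):3237–3253, 2018.

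[3] A. Pananjady, M. J. Wainwright, and T. A. Courtade. Linear regression with shuffled data: Statistical and computational limits of permutation recovery. *IEEE Trans. Inf. Theory*, 64(5):3286–3300, 2018.

[4] L. Lufkin, Y. Wu, and J. Xu. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693, 2024.

[5] H. Zhang, M. Slawski, and P. Li. The benefits of diversity: Permutation recovery in unlabeled sensing from multiple measurement vectors. arXiv:1909.02496, 2019.

[6] A. A. Abbasi, A. Tasissa, and S. Aeron. R-local unlabeled sensing: A novel graph matching approach for multiview unlabeled sensing under local permutations. *IEEE Open J. Signal Process.*, 2:309–317, 2021.

[7] A. A. Abbasi, A. Tasissa, and S. Aeron. r-local unlabeled sensing: Improved algorithm and applications. In *ICASSP*, pages 5593–5597, 2022.

[8] M. Slawski, E. Ben-David, and P. Li. Two-stage approach to multivariate linear regression with sparsely mismatched data. *J. Mach. Learn. Res.*, 21(204):1–42, 2020.

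[9] H. Zhang and P. Li. Optimal estimator for linear regression with shuffled labels. arXiv:2310.01326, 2023.

[10] H. Zhang and P. Li. The phase transition phenomenon of shuffled regression. arXiv:2310.20438, 2023.

[11] R. Mazumder and H. Wang. Linear regression with partially mismatched data: Local search with theoretical guarantees. arXiv:2106.02175, 2021.

[12] S. Haghighatshoar and G. Caire. Signal recovery from unlabeled samples. arXiv:1701.08701, 2017.

[13] O. E. Dai, D. Cullina, and N. Kiyavash. Gaussian database alignment and Gaussian planted matching. Preprint, 2023.

[14] T. L. H. Wee, K. Y. Yang, Z. Fan, and C. Mao. Geometric planted matchings in high dimensions: The power of multiple views. arXiv:2607.09026, 2026.

[15] M. Mézard and G. Parisi. Mean-field equations for the matching and the travelling salesman problems. *Europhys. Lett.*, 2, 1986.

[16] A. Frieze and G. B. Sorkin. The probabilistic relationship between the assignment and asymmetric traveling salesman problems. *SIAM J. Comput.*, 36(5), 2007.

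[17] E. Araya, G. Braun, and H. Tyagi. Seeded graph matching for the correlated Gaussian Wigner model via the projected power method. *J. Mach. Learn. Res.*, 25, 2024.

[18] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems. *Math. Oper. Res.*, 35(2), 2010.

[19] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18:1–9, 2013.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[22] R. Burkard, M. Dell'Amico, and S. Martello. *Assignment Problems*. SIAM, 2009.
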